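\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{note}{Notations}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CP}{\mathbf{CP}}

\begin{document}
\title{\bf Vanishing monotonicity in a stochastic fractional differential complementarity problem with L\'evy jump: the active set and an exact stability test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine for how long the constraint is active in a stochastic fractional differential complementarity problem when the multiplier acts through the memory term $(dt)^\alpha$ and the modulus of strong monotonicity tends to zero. For every $\alpha\in(0,1)$ and every additive L\'evy noise with bounded jumps, the expected active time is given, up to constants, by an explicit integral of the L\'evy characteristics. The state always converges. For $\alpha>\frac12$, the multiplier converges in $L^1$ if and only if there is no Brownian part and $\int|z|^{1/\alpha}\nu(dz)<\infty$; otherwise it tends to a singular measure. The limiting active set has Hausdorff dimension $\min\{1,1-\alpha+1/\beta\}$, where $\beta$ is the Blumenthal--Getoor index. Unlike in the problem without memory, the signs of the jumps do not affect this dimension. We apply the results to a spatial price equilibrium with small congestion and to a nonlinear multi-agent system.
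\end{abstract}

\section{Introduction}

A differential variational inequality, in the sense of Pang and Stewart \cite{PS}, couples an evolution equation for a state $x$ with a variational inequality for a second unknown $u$, which we call the multiplier. Brownian noise was added in \cite{ZCHL}. Zeng, Zhang and Huang \cite{ZZH} treat a version with memory and jumps. Over a closed convex cone $K$ it is the complementarity problem
\begin{equation}\label{gen}
\begin{cases}
dx=b(t,x,u)dt+\sigma_1(t,x,u)(dt)^\alpha+\sigma(t,x,u)dB+\int G(t,x,u,z)\tilde N(dt,dz),\\
K\ni u\ \bot\ F(t,x,u)\in K^*,
\end{cases}
\end{equation}
where $\int_0^tf(s)(ds)^\alpha=\alpha\int_0^t(t-s)^{\alpha-1}f(s)ds$ and $\frac12<\alpha<1$. Their stability theorem states that $x$ and $u$ depend continuously, in $L^2([0,T]\times\Omega)$, on the coefficients and on $K$, as long as $F$ stays uniformly strongly monotone in $u$.

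This hypothesis has a concrete meaning in the spatial price model of \cite{ZZH}. On a single route, $u$ is the rate of shipment, and the modulus of monotonicity is the slope $\e$ of the unit transportation cost. The simplest cost, a constant one, is thus excluded. We ask the following question. \emph{For how much of the time does trade take place when $\e$ is small, and is there still a rate of shipment when $\e=0$?} The relevant case of \eqref{gen} is the scalar problem $\CP(\e)$:
\begin{equation}\label{cp}
\begin{cases}
dx_\e=\theta_0u_\e\,dt+\theta_1u_\e\,(dt)^\alpha+dy,\qquad x_\e(0)=y(0),\\
0\le u_\e\ \bot\ x_\e+\e u_\e\ge0.
\end{cases}
\end{equation}
Here $\theta_0\ge0$ and $\theta_1>0$, and the input $y$ collects the terms that do not contain $u_\e$. We allow every $\alpha\in(0,1)$.

Without the memory term, \eqref{cp} is the usual penalization of Skorokhod's reflection problem. For a L\'evy input, the limiting active set is then a set of ladder times, described by fluctuation theory \cite{Ber}. With memory, the system does not regenerate at the boundary, and that theory does not apply. The closest reflection result known to us is the recent one of Wang and Chakraborty \cite{WC}. They treat Volterra kernels that are finite at the origin, and use a resolvent to reduce the problem to ordinary reflection. The kernel of \eqref{cp} is infinite at the origin, and this is responsible for the phenomena below. Memory in the noise, rather than in the reflection, leads to a different problem; see \cite{BCSW} for the record set of fractional Brownian motion.

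Two other works suggest what to expect. Bender, Lindner and Schicks \cite{BLS} characterized the fractional L\'evy processes of finite variation, and the integral test of that linear theory reappears here. In contact mechanics, Persson's theory \cite{Per} predicts that the area of contact with a rough surface is of the order of the load divided by the root mean square slope. We borrow from it the idea of comparing the total mass of the multiplier with its typical height. For jump noise, however, the root mean square gives the wrong exponent (Remark \ref{rms}).

To state the answer, let $y$ be a L\'evy process with bounded jumps, Brownian coefficient $\sigma$ and L\'evy measure $\nu$, which can become negative before time $T$. For $0<a\le1$ put
\begin{equation}\label{hm}
h(a)=\frac{\sigma^2}{a^2}+\int\Big(1\wedge\frac{z^2}{a^2}\Big)\nu(dz),\qquad
m(a)=\Big(1+\int_a^1v^{1/\alpha-1}h(v)\,dv\Big)^{\alpha},
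\end{equation}
and define $\delta(\e)$ by $\delta/m(\delta)=\e$. The paper establishes four results.
\begin{description}
\item[(i)] For all $\e,a\in[0,1]$, with no regularity or symmetry assumption on $\nu$,
$$\E\int_0^T\one\{x_\e(t)\le a\}\,dt\asymp\frac1{m(a\vee\delta(\e))}.$$
We also find the order of $\E\int_0^Tu_\e^p\,dt$ for $p<\min\{2,1/\alpha\}$.
\item[(ii)] As $\e\downarrow0$, the state always converges. The multiplier converges in $L^1$ if $m(0+)<\infty$, and tends to a singular measure otherwise. For $\alpha>\frac12$, the $L^2$ convergence in the theorem of \cite{ZZH} persists exactly when $\sigma=0$, $\int|z|^{1/\alpha}\nu(dz)<\infty$ and there are no negative jumps.
\item[(iii)] The limiting active set has Hausdorff dimension $\min\{1,1-\alpha+1/\beta\}$. We compute its packing dimension as well.
\item[(iv)] For $\alpha>\frac12$, the Brownian exponents persist in multidimensional systems whose drift, memory, diffusion and jump coefficients depend on the state, provided that the diffusion is nondegenerate.
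\end{description}

Section 2 collects notation and tools. Section 3 solves the limit problem path by path. Section 4 contains the main theorems, Section 5 the two applications, and Section 6 concluding remarks.

\section{Preliminaries}

\subsection{Tools from stochastic analysis and fractional calculus}

We work on a filtered probability space satisfying the usual conditions, and fix $T>0$.

\begin{note}
\noindent
\begin{itemize}
\item $q=1/\alpha$, $k(t)=\theta_0+\theta_1\alpha t^{\alpha-1}$, and $\bar k(t)=\int_0^tk=\theta_0t+\theta_1t^\alpha$.
\item $(f*\mu)(t)=\int_{[0,t)}f(t-s)\mu(ds)$, and a function $u$ is identified with the measure $u\,dt$.
\item $\|y\|_t=\sup_{[0,t]}|y|$, $x^\pm=\max\{\pm x,0\}$, and $|E|$ is the Lebesgue measure of $E$.
\item $C,c$ are positive constants, and $X\asymp Y$ means $cY\le X\le CY$. Constants may depend on $\alpha,\theta_0,\theta_1,T$, on the data in Assumption \ref{ass} (on $\iota$ only through a lower bound), and on exponents $p,\gamma$. They do not depend on $\e,a,\lambda$, or, unless indicated, on $M$.
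\end{itemize}
\end{note}

\begin{assumption}\label{ass}
The input $y$ is c\`adl\`ag and adapted, $y(0)\ge0$ is deterministic, and $\iota:=\E\int_0^Ty^-dt>0$. Moreover, one of the following holds.
\begin{itemize}
\item[(L)] $y=y(0)+L$, where $L(t)=bt+\sigma B(t)+\int_0^t\int z\tilde N(ds,dz)$ is an $\F_t$-L\'evy process whose L\'evy measure $\nu$ is carried by a bounded interval $(-c_0,c_0)$.
\item[(E)] $\alpha>\frac12$ and $y=y(0)+V+W$, with $V(0)=W(0)=0$. Here $|V(t)-V(s)|\le C_0|t-s|^\alpha$ for $|t-s|\le1$, and $W$ is a square integrable martingale with $C_0^{-1}dt\le d\langle W^c\rangle\le d\langle W\rangle\le C_0dt$.
\end{itemize}
\end{assumption}

The condition $\iota>0$ says only that the constraint is needed with positive probability. Case (L) is our main concern. The elliptic case (E) is used for nonlinear systems in Section 5.2.

\begin{lemma}\label{cov}
Assume (L). Let $\Phi$ be a bounded measurable functional of a path on $[0,t]$, Lipschitz for $\|\cdot\|_t$. For deterministic $f\in L^2(ds)$ and $g\in L^2(ds\,\nu(dz))$,
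\begin{align*}
\E\Big[\Phi(L)\int_0^tf\,dB\Big]&=\lim_{\eta\downarrow0}\frac1\eta\,\E\Big[\Phi\Big(L+\eta\sigma\int_0^\cdot f\Big)-\Phi(L)\Big],\\
\E\Big[\Phi(L)\int_0^t\!\!\int g\,d\tilde N\Big]&=\int_0^t\!\!\int g(s,z)\,\E\big[\Phi(L+z\one_{[s,\infty)})-\Phi(L)\big]\nu(dz)ds.
\end{align*}
\end{lemma}
\begin{proof}
The first identity is the derivative of the Cameron--Martin formula. If $g$ vanishes near $z=0$, the second is the Mecke equation \cite[Theorem 4.1]{LP}. It extends to all $g$ by $L^2$ approximation, because the difference on the right is at most $C|z|$ in absolute value.
\end{proof}

\begin{lemma}\label{ker}
For each $\e\ge0$ there is a positive, completely monotone function $\kappa_\e$ with $\e\kappa_\e+k*\kappa_\e=1$. For $\e>0$, the positive decreasing function $\rho_\e=-\e\kappa_\e'$ satisfies
\begin{equation}\label{res}
1-\int_0^t\rho_\e=\e\kappa_\e(t),\qquad k-\rho_\e*k=\e\rho_\e.
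\end{equation}
Moreover, $\kappa_\e(t)\le(\e+\theta_1t^\alpha)^{-1}$ for all $t>0$, and for $0<t\le2$,
\begin{equation}\label{low}
\kappa_\e(t)\ge\frac{c\,t^\alpha}{(\e+t^\alpha)^2},\qquad
\rho_\e(t)\ge\frac{c\,\e t^{\alpha-1}}{(\e+t^\alpha)^2}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\vartheta=\theta_1\Gamma(1+\alpha)$. The Laplace transform of $\kappa_\e$ must be $(\theta_0+\e s+\vartheta s^{1-\alpha})^{-1}$. This is the reciprocal of a complete Bernstein function, hence a Stieltjes function \cite[Theorem 7.3]{SSV}. Stieltjes inversion gives
$$\kappa_\e(t)=\frac{\vartheta\sin\pi\alpha}{\pi}\int_0^\infty\frac{e^{-st}s^{1-\alpha}\,ds}{|\theta_0-\e s+\vartheta s^{1-\alpha}e^{i\pi(1-\alpha)}|^2}.$$
For $t\le2$ and $1/t\le s\le2/t$, the denominator is at most $Ct^{-2}(\e+t^\alpha)^2$. Keeping only this range in the formulas for $\kappa_\e$ and $-\kappa_\e'$ proves \eqref{low}. The identities \eqref{res} follow from $\e\kappa_\e(0+)=1$ and Laplace transforms. Finally, $1=\e\kappa_\e+k*\kappa_\e\ge(\e+\bar k)\kappa_\e$, since $\kappa_\e$ decreases.
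\end{proof}

\subsection{The problem $\CP(\e)$ and its scales}

\begin{defn}
Let $y$ be a c\`adl\`ag path on $[0,\infty)$. For $\e>0$, a solution of $\CP(\e)$ is a locally bounded measurable function $x_\e$ such that
$$x_\e=y+k*u_\e,\qquad u_\e=x_\e^-/\e.$$
We write $\mu_\e=u_\e\,dt$. A solution of $\CP(0)$ consists of a c\`adl\`ag function $x_0\ge0$ and a locally finite measure $\mu_0\ge0$ such that $x_0=y+k*\mu_0$ a.e. and $\int x_0\,d\mu_0=0$.
\end{defn}

In case (L), let $h$ be given by \eqref{hm} for all $a>0$. This is Pruitt's function \cite{Pru} without its drift term. In case (E), put $h(a)=a^{-2}$. In both cases $h$ is nonincreasing and $a^2h(a)$ is nondecreasing. Set
$$\Lambda(a)=1+\int_{a\wedge1}^1v^{q-1}h(v)\,dv,\qquad m(a)=\Lambda(a)^\alpha,\qquad r(a)=\frac{a^q}{\Lambda(a)},$$
with $m(0)\in[1,\infty]$ and $1/\infty=0$. The function $r$ is an increasing homeomorphism of $(0,\infty)$, and
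\begin{equation}\label{rm}
r(a)^\alpha m(a)=a,\qquad r(a)\le a^q/m(a).
\end{equation}
Thus $\delta=\delta(\e)$ is determined by $r(\delta)^\alpha=\e$. We put $\delta(0)=0$. It will turn out that $r(a)$ and $m(a)$ are the time scale and the height of the multiplier that belong to the spatial scale $a$. In case (E), $r(a)\asymp a^2$ and $m(a)\asymp a^{1-2\alpha}$ on $(0,1]$.

\begin{lemma}\label{scale}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] For $0<a\le a'$ in any fixed bounded interval,
$$r(a)h(a)\le C,\qquad 2^qr(a)\le r(2a)\le Cr(a),\qquad \frac{m(a)}{m(a')}\le C\Big(\frac{r(a')}{r(a)}\Big)^{\alpha/(q+1)}.$$
In particular, $m(a)\asymp m(2a)$.
\item[(ii)] There is $c_1\in(0,1)$ such that the events
$$G_s(a)=\Big\{\sup_{0\le v\le c_1r(a)}|y(s+v)-y(s)|<a/2\Big\}$$
satisfy $\PP(G_\tau(a)\mid\F_\tau)\ge\frac12$ on $\{\tau<\infty\}$, for every $a\in(0,1]$ and every stopping time $\tau$.
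\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $h(2a)\ge h(a)/4$, we have
\begin{equation}\label{dy}
a^qh(a)\le4\int_a^{2a}v^{q-1}h(v)\,dv.
\end{equation}
This gives $r(a)h(a)\le4$ for $a\le\frac12$, and the bound for larger $a$ is clear. Next,
$$\Lambda(a)-\Lambda(a')\le(a')^{q+1}h(a')\int_a^{a'}v^{-2}dv\le C\frac{a'}a\Lambda(a').$$
So $Q=\Lambda(a)/\Lambda(a')$ satisfies $1\le Q\le Ca'/a$. The other claims follow from $r(a')/r(a)=(a'/a)^qQ\ge cQ^{q+1}$.

(ii) In case (E), use Doob's inequality. In case (L), part (i) gives
$$|b|+\int_{|z|>a}|z|\nu(dz)\le|b|+\sum_{j\ge0,\ 2^ja<c_0}2^{j+1}a\,h(2^ja)\le\frac{Ca}{r(a)},$$
where we used $q>1$. The Brownian part and the compensated jumps of size at most $a$ have variance at most $ta^2h(a)$ at time $t$. Hence $\E\|L\|_t\le Ca\big(\sqrt{t/r(a)}+t/r(a)\big)$. Now apply Markov's inequality and the strong Markov property of $L$.
\end{proof}

\section{Comparison of solutions and convergence of the states}

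This section is deterministic. Primes refer to a second c\`adl\`ag input $y'$, and we drop the index $\e$ when it is fixed.

\begin{lemma}\label{comp}
For $\e>0$, the problem $\CP(\e)$ has a unique solution. It is c\`adl\`ag and is characterized by
\begin{equation}\label{lind}
x=y-\rho_\e*y+\rho_\e*x^+.
\end{equation}
It has the following properties.
\begin{itemize}
\item[(a)] $0\le x(t)-y(t)\le\|y^-\|_t$ and $\|x-x'\|_t\le2\|y-y'\|_t$.
\item[(b)] If $g=y'-y$ is nonnegative and nondecreasing, then $u'\le u$, $k*(u-u')\le g$, and
$$\e\int_{[0,t]}\kappa_\e(t-s)\,dg(s)\le x'(t)-x(t)\le g(t),\qquad\text{where }g(0-)=0.$$
\item[(c)] $x(t)\le x^+(s)+2\sup_{[s,t]}|y-y(s)|$ for $s\le t$.
\item[(d)] $0\le(\e-\eta)\rho_\e*u_\eta\le x_\eta-x_\e$ for $0<\eta<\e$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\int_0^t\rho_\e<1$, the operator $f\mapsto f-\rho_\e*f$ is injective on locally bounded functions. By \eqref{res}, it turns $\CP(\e)$ into \eqref{lind}. The right side of \eqref{lind} is an order preserving contraction in $x$ for $\|\cdot\|_t$. So there is a unique solution, and it increases with the free term $y-\rho_\e*y$.

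The function $w=x-y=k*u$ is continuous and nonnegative, and it solves $w=\rho_\e*\max\{w,-y\}$. Hence $\|w\|_t\le\|y^-\|_t$ and $\|w-w'\|_t\le\|y-y'\|_t$, which proves (a).

In (b), the free term increases by $g-\rho_\e*g=\e\int_{[0,\cdot]}\kappa_\e(\cdot-s)dg(s)\ge0$. Thus $x'\ge x$, and \eqref{lind} gives the lower bound. The other assertions follow from $x'-x=g-k*(u-u')$.

For (c), let $s'$ be the supremum of $\{s\}\cup\{v\in[s,t]:x(v)<0\}$. As $k$ decreases, $w$ is nonincreasing on $[s',t]$. By continuity, $w(s')\le\max\{w(s),\sup_{[s,t]}(-y)\}$. Adding $y(t)$ proves (c).

Finally, applying $f\mapsto f-\rho_\e*f$ to $\CP(\eta)$ shows that $x_\eta$ solves \eqref{lind} with the free term increased by $(\e-\eta)\rho_\e*u_\eta$. This proves (d).
\end{proof}

\begin{thm}\label{lim}
For every c\`adl\`ag $y$, the problem $\CP(0)$ has a unique solution, and $\mu_0$ has no atoms. As $\e\downarrow0$, we have $x_\e^+\uparrow x_0$ locally uniformly, $x_\e\uparrow x_0$ a.e., and $\mu_\e[0,t]\to\mu_0[0,t]$ for every $t$. Properties (a) and (c) hold for $x_0$. Moreover,
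\begin{gather}
\rho_\e*\mu_0\le u_\e+x_0/\e\qquad(\e>0),\label{trans}\\
\frac1{\e+\bar k(T)}\int_0^Ty^-dt\le\mu_\e[0,T]\le\frac{\|y^-\|_T}{k(T)}\qquad(\e\ge0).\label{mass}
\end{gather}
\end{thm}
\begin{proof}
For $\e>0$, the upper bound in \eqref{mass} follows from (a). The lower bound follows by integrating $y^-\le\e u_\e+k*u_\e$.

We first claim that $x_\e^+$ converges uniformly on $[0,T]$. By (a), we may assume that $y$ is a step function, constant on intervals $[t_i,t_{i+1})$ with $t_0=0$. By \eqref{lind} and Lemma \ref{ker},
$$u_\e(t)\le(y-\rho_\e*y)^-(t)/\e\le\bar u(t):=C_y\sum_{t_i<t}(t-t_i)^{-\alpha}\quad\text{a.e.}$$
The function $\bar u$ is integrable, and is bounded on compact subsets of $(t_i,t_{i+1}]$. Hence the functions $k*u_\e$ are equicontinuous on such subsets. For $t\in[t_i,t_{i+1})$, property (c) gives $x_\e^+(t)\le x_\e^+(t_i)$, while
$$x_\e(t)\ge x_\e(t_i)-\int_0^{t_i}\big(k(t_i-s)-k(t-s)\big)\bar u(s)\,ds.$$
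The integral tends to $0$ as $t\downarrow t_i$, because $k*\bar u(t_i)<\infty$. So the family $x_\e^+$ is uniformly equicontinuous on each $[t_i,t_{i+1})$. It is bounded by (a) and monotone in $\e$ by (d), and the claim follows.

Call the limit $x_0$. It is c\`adl\`ag and nonnegative. By \eqref{mass} and (d), $x_\e^-=\e u_\e\downarrow0$ a.e. Therefore
$$\mu_\e[0,t]=\kappa_0*(x_\e-y)(t)\longrightarrow\kappa_0*(x_0-y)(t).$$
The limit is continuous and nondecreasing, so it is the distribution function of an atomless measure $\mu_0$. Convolving with $k$ gives $k*\mu_0=x_0-y$ a.e. Since $x_0$ is continuous $\mu_0$-a.e.,
$$\int_0^Tx_0\,d\mu_0=\lim_{\e\downarrow0}\int_0^T(x_0-x_\e^+)\,d\mu_\e=0.$$
As $T$ is arbitrary, $(x_0,\mu_0)$ is a solution. Properties (a), (c) and \eqref{mass} pass to the limit. Letting $\eta\downarrow0$ in (d) gives \eqref{trans}, since $s\mapsto\rho_\e(t-s)\one\{s<t\}$ is lower semicontinuous.

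For uniqueness, let $(x,\mu)$ be any solution. The averages $\eta^{-1}\int_{(v-\eta)^+}^vk$ tend to $k(v)$ as $\eta\downarrow0$ and are at most $2qk(v)$. Average the equation over $[t-\eta,t]$, and use Fatou's lemma and then dominated convergence. This gives $k*\mu(t)=(x-y)(t-)$ for every $t>0$. So $k*\mu$ is locally bounded, and $\mu$ has no atoms. For two solutions with the same input, $\chi=\mu-\tilde\mu$ therefore satisfies
$$\iint_{[0,T]^2}k(|t-s|)\,\chi(ds)\chi(dt)=2\int_0^T(x-\tilde x)\,d\chi\le0.$$
The Riesz kernel $|t-s|^{\alpha-1}$ is strictly positive definite on signed measures of finite energy \cite[Theorem 1.15]{Lan}. Hence $\chi=0$, and then $x=\tilde x$.
\end{proof}

If $y$ is adapted, so are $x_\e(t)$ and $\mu_\e[0,t]$ for all $\e\ge0$. Since $|x_\e|\le2\|y\|_T$ on $[0,T]$, Assumption \ref{ass} implies that $x_\e\to x_0$ in $L^2([0,T]\times\Omega)$.

\section{The active set and the stability of the multiplier}

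Assumption \ref{ass} is in force throughout this section. Put
$$O_\e(a)=\E\,|\{t\in[0,T]:x_\e(t)\le a\}|.$$
Let $N_\e(a)$ be the number of intervals $[jr(a),(j+1)r(a))$ that meet $\{t\in[0,T]:x_\e(t)<a\}$. We need two lemmas.

\begin{lemma}\label{spread}
For $\e\ge0$ and $0<a\le1$, we have $r(a)\,\E N_\e(a)\le C\big(O_\e(2a)+r(a)\big)$.
\end{lemma}
\begin{proof}
Write $r=r(a)$, and let $\tau_j$ be the infimum of the times $t\le T$ in the $j$th interval with $x_\e(t)<a$. If $\tau_j<\infty$, then $x_\e(\tau_j)\le a$. If $G_{\tau_j}(a)$ also occurs, property (c) gives $x_\e\le2a$ on $[\tau_j,\tau_j+c_1r]$. These intervals lie in $[0,T+r]$ and cover each point at most twice. By Lemma \ref{scale}(ii), $\frac12c_1r\,\E N_\e(a)\le2(O_\e(2a)+r)$.
\end{proof}

The next estimate is of Kolmogorov--Rogozin type. Bounds of this kind for monotone functions of independent variables appear in \cite{AGKW}.

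\begin{lemma}\label{anti}
Assume (L). For $\e,a>0$, put $\Psi(v)=\int_0^vh\big(a/(\e\kappa_\e(s))\big)ds$. Then, for every stopping time $\tau$ and every $v>0$,
$$\PP\big(|x_\e(\tau+v)|\le a\mid\F_\tau\big)\le2\Psi(v)^{-1/2}\quad\text{on }\{\tau<\infty\}.$$
\end{lemma}
\begin{proof}
Freeze the path up to $\tau$. Then $X=x_\e(\tau+v)/a$ is a Lipschitz functional of an independent copy of $L$. Put $\Phi=(-2)\vee(X\wedge2)$ and $\varphi(s)=\e\kappa_\e(v-s)/a$. In terms of that copy, define
$$Y=\sigma\int_0^v\varphi\,dB+\int_0^v\!\!\int\operatorname{sgn}(z)\big(1\wedge\varphi(s)|z|\big)\tilde N(ds,dz),$$
so that $\E Y^2=\Psi(v)$. By Lemma \ref{comp}(b), adding a jump $z$ at time $s$ moves $\Phi$ in the direction of $z$. On $\{|X|\le1\}$ it moves $\Phi$ by at least $1\wedge\varphi(s)|z|$. Likewise, adding $\eta\sigma^2\int_0^\cdot\varphi$ does not decrease $\Phi$, and on $\{|X|\le1\}$ it increases $\Phi$ by at least $1\wedge\eta\sigma^2\int_0^v\varphi^2$. Lemma \ref{cov} now gives
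$$\PP(|X|\le1)\,\Psi(v)\le\E[\Phi Y]\le2\Psi(v)^{1/2},$$
as required.
\end{proof}

\begin{thm}[Size of the active set]\label{main}
For all $\e,a\in[0,1]$,
\begin{equation}\label{occ}
O_\e(a)\asymp\frac1{m(a\vee\delta(\e))}.
\end{equation}
For $0<\e\le1$ and $0\le p<\min\{2,1/\alpha\}$,
\begin{equation}\label{mom}
\E\int_0^Tu_\e^p\,\one\{u_\e>0\}\,dt\asymp m(\delta(\e))^{p-1}.
\end{equation}
\end{thm}

\begin{proof}
Write $\delta=\delta(\e)$, and fix $0<\gamma<\min\{1,q-1\}$. Steps 1--3 prove the upper bound in \eqref{occ} and the tail estimate
\begin{equation}\label{tail}
\E\int_0^Tu_\e\one\{u_\e>\lambda\}\,dt\le C\Big(\frac{m(\delta)}\lambda\Big)^\gamma,\qquad0<\e\le1,\ \lambda>0.
\end{equation}
These steps are valid for any horizon $T$. Steps 4--6 derive the remaining assertions. The case $\e=a=0$ follows at the end by letting $a\downarrow0$.

\medskip
Step 1: The upper bound in \eqref{occ} holds in case (L). Let $M\ge2$, and put
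$$\e_a=(Mr(a))^\alpha=M^\alpha a/m(a),\qquad\pi(a)=O_{\e_a}(a).$$
The function $O_\e(a)$ is nondecreasing in both variables, by Lemma \ref{comp}(d). It therefore suffices to bound $m\pi$ on $(0,1]$ for one value of $M$.

If $\Lambda(a)\le2$, then $m(a)\pi(a)\le2T$. Otherwise choose $a<a'<a''$ with
$$\Lambda(a')=\Lambda(a)/2,\qquad R:=r(a'')=Mr(a').$$
If $a''>\frac12$, then $\Lambda(a)\le2/r(a')\le CM$, so $m(a)\pi(a)\le CM^\alpha$. Assume from now on that $a''\le\frac12$, and take $\e=\e_a$.

For $\e^q\le s\le R$, \eqref{low} gives $\kappa_\e(s)\ge cs^{-\alpha}$. Substitute $v=as^\alpha/\e$, that is, $s=Mv^q/\Lambda(a)$. The values $v=a$ and $v=a'$ correspond to $s=\e^q$ and $s=R/2$. Hence
$$\Psi(R)\ge\frac{cM}{\Lambda(a)}\int_a^{a'}v^{q-1}h(v)\,dv=\frac{cM}2.$$
The integrand defining $\Psi$ is nonincreasing. So $\Psi(s)\ge cMs/R$ on $[0,R]$, and $\int_0^R\Psi^{-1/2}\le CRM^{-1/2}$.

Let $\tau_j$ be the stopping times of Lemma \ref{spread} at the level $a''$. The intervals $[\tau_j,\tau_j+R]$ cover $\{t\le T:x_\e(t)\le a\}$. Lemmas \ref{anti} and \ref{spread}, together with \eqref{rm}, give
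$$\E|\{t\le T:|x_\e|\le a\}|\le CM^{-1/2}R\,\E N_\e(a'')\le CM^{-1/2}\Big(\pi(2a'')+\frac1{m(2a'')}\Big).$$
By \eqref{mass}, we also have $\E|\{t\le T:x_\e<-a\}|\le C\e/a=CM^\alpha/m(a)$. Lemma \ref{scale}(i) gives $m(a)\le CM^{\alpha/(q+1)}m(2a'')$. Combining these bounds,
$$m(a)\pi(a)\le CM^\alpha+CM^{\frac\alpha{q+1}-\frac12}\big(m(2a'')\pi(2a'')+1\big).$$
Since $\alpha/(q+1)<\frac12$, we can fix $M$ so that the factor before the last bracket is at most $\frac12$. For any $a_*>0$, the finite number $S=\sup_{[a_*,1]}m\pi$ then satisfies $S\le C_M+S/2$. This proves the claim.

\medskip
Step 2: Estimate \eqref{tail} holds in case (L). By \eqref{mass}, we may assume $\lambda\ge m(\delta)$. Put $\tilde L(t)=L(t)-bt$ and $f_t=1\wedge(u(t)/\lambda)$. Drop $\rho_\e*x^+$ from \eqref{lind} and integrate by parts. As $y(0)\ge0$, we obtain
\begin{equation}\label{LS}
-\frac{x(t)}\e\le C-\int_0^t\kappa_\e(t-s)\,d\tilde L(s),\qquad t\le T.
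\end{equation}
So the left side of \eqref{tail} is at most
\begin{equation}\label{start}
\E\int_0^Tu(t)f_t\,dt\le\frac C\lambda-\int_0^T\E\Big[f_t\int_0^t\kappa_\e(t-s)\,d\tilde L(s)\Big]dt.
\end{equation}
By Lemmas \ref{cov} and \ref{comp}(b), $-\E[f_t\int_0^T\psi\,d\tilde L]\ge0$ for every bounded deterministic $\psi\ge0$. We may therefore replace the kernel in \eqref{start} by a larger one.

Let $a_j=2^j\delta$ and $\ell_j=r(a_j)$ for $0\le j\le n$, where $n$ is the first index with $a_n\ge\max\{1,c_0,T\}$. Then $\ell_0^\alpha=\e$ and $\ell_n\ge T$. Lemmas \ref{ker} and \ref{scale}(i) give
$$\kappa_\e(s)\le C\sum_{j=0}^n\ell_j^{-\alpha}\one\{s\le\ell_j\},\qquad s\le T.$$
Let $\mathcal I_j$ be the partition of $[0,T]$ by the grid of mesh $\ell_j$. For $I\in\mathcal I_j$, let $I^*$ be the union of $I$ and its predecessor, if any, and put $\Phi_I=\int_If_t\,dt$. The right side of \eqref{start} is then at most $C/\lambda+C\sum_jS_j$, where
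$$S_j=-\ell_j^{-\alpha}\sum_{I\in\mathcal I_j}\E\Big[\Phi_I\int_{I^*}d\tilde L\Big].$$

Add to $y$ a monotone function $g$ of constant sign, with $|g|$ nondecreasing and $|g|\le v$. By Lemma \ref{comp}(b), $|x'-x|\le v$ and $k(\ell_j)\int_I|u'-u|\le v$. Consequently,
\begin{equation}\label{infl}
|\Phi_I'-\Phi_I|\le C\ell_j\Big(1\wedge\frac v{\lambda\ell_j^\alpha}\Big)\one\Big\{\inf_Ix<v\Big\}.
\end{equation}
We also have
\begin{equation}\label{count}
\ell_j\sum_{I\in\mathcal I_j}\PP\Big(\inf_Ix<v\Big)\le\frac C{m(a_j\vee v)}.
\end{equation}
Indeed, if $a=a_j\vee v\le\frac12$, the left side is at most $3r(a)\E N_\e(a)$, and Lemma \ref{spread} and Step 1 apply because $a\ge\delta$. Otherwise it is at most $T+\ell_j\le C$.

Now compute $S_j$ by Lemma \ref{cov}, and insert \eqref{infl} and \eqref{count}. For the Brownian part and the jumps with $|z|\le a_j$, use $\sigma^2+\int_{|z|\le a_j}z^2\nu(dz)\le a_j^2h(a_j)$. For the other jumps, use $\nu(a_i<|z|\le2a_i)\le h(a_i)$ and $1\wedge s\le s^\gamma$. This yields
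$$S_j\le C\ell_j^{1-\alpha}\bigg[\frac{a_jh(a_j)}{m(a_j)}\cdot\frac{a_j}{\lambda\ell_j^\alpha}+\sum_{i=j}^n\frac{a_ih(a_i)}{m(a_i)}\Big(\frac{a_i}{\lambda\ell_j^\alpha}\Big)^\gamma\bigg].$$
The first term is at most the term $i=j$ of the sum, since $a_j/(\lambda\ell_j^\alpha)=m(a_j)/\lambda\le1$. Because $1-\alpha(1+\gamma)>0$ and $\ell_{j+1}\ge2^q\ell_j$, summation over $j\le i$ is geometric. Using \eqref{rm}, we find
$$\sum_jS_j\le\frac C{\lambda^\gamma}\sum_{i=0}^n\ell_i^{1-\alpha(1+\gamma)}\frac{a_i^{1+\gamma}h(a_i)}{m(a_i)}
=\frac C{\lambda^\gamma}\sum_{i=0}^na_i^qh(a_i)\Lambda(a_i)^{\alpha\gamma-1}.$$
The terms with $a_i>\frac12$ contribute at most $C$ to the last sum. By \eqref{dy}, the others contribute at most
$$4\int_\delta^1v^{q-1}h(v)\Lambda(v)^{\alpha\gamma-1}dv\le\frac4{\alpha\gamma}\Lambda(\delta)^{\alpha\gamma}=Cm(\delta)^\gamma.$$
This proves \eqref{tail}.

\medskip
Step 3: Both estimates hold in case (E). Let $\tau$ be a stopping time, write $\E_\tau=\E[\,\cdot\mid\F_\tau]$, and put $W_s^\tau=W(\tau+s)-W(\tau)$ on $\{\tau<\infty\}$. Apply It\^o's formula to the convex function $w\mapsto\sqrt{v+w^2}$, discard the nonnegative jump terms, and use Jensen's inequality. We get
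$$2\E_\tau(W_v^\tau)^-=\E_\tau|W_v^\tau|\ge c\int_0^vv\,\E_\tau\big(v+(W_s^\tau)^2\big)^{-3/2}ds\ge c\sqrt v.$$
Let $a\ge\delta$, $a>0$, and $R=Ma^2\le1$ with $M\ge1$, so that $\e+\bar k(R)\le CR^\alpha$. If $x(\tau)\le2a$, then for $t\ge\tau$,
$$(y(t)-y(\tau))^-\le2a+\e u(t)+\int_\tau^tk(t-s)u(s)\,ds.$$
(We may take $\e>0$, by monotonicity of $O_\e$.) Integration over $[\tau,\tau+R]$ gives
$$cR^{3/2}-C_0R^{1+\alpha}-2aR\le CR^\alpha\,\E_\tau\mu_\e[\tau,\tau+R].$$
Fix $M$ large. For small $a$, it follows that $\E_\tau\mu_\e[\tau,\tau+R]\ge cR^{3/2-\alpha}$. Apply this to the first time at which $x<2a$ in each interval of the grid of mesh $R$. By \eqref{mass}, the expected number of intervals containing such a time $t\le T$ is at most $CR^{\alpha-3/2}$. Thus $O_\e(a)\le Ca^{2\alpha-1}$ for small $a\ge\delta$, and hence for all $a\ge\delta$. This is the upper bound in \eqref{occ}.

Next, \eqref{lind} and \eqref{res} give
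\begin{equation}\label{fwd}
u(t)\le\kappa_\e(t)y^-(t)+\int_0^t|\kappa_\e'(s)|H_s(t-s)\,ds,\qquad H_s(t)=\big(y(t)-y(t+s)-x^+(t)\big)^+.
\end{equation}
Put $\bar s=s\vee\delta^2$. The increment in $H_s$ has conditional second moment at most $C\bar s$, and $q<2$. Hence
$$\E[H_s(t)^q\mid\F_t]\le C\bar s\,\big(x^+(t)\vee\sqrt{\bar s}\big)^{q-2}.$$
Split the values of $x^+$ dyadically, and use the bound on $O_\e$ together with $q+2\alpha<3$. This shows that the norm of $H_s$ in $L^q([0,T]\times\Omega)$ is at most $C\bar s^{\,\zeta}$, where
$$\zeta=\frac{q+2\alpha-1}{2q}=\alpha-(1-\alpha)\Big(\alpha-\frac12\Big)<\alpha.$$
The first term in \eqref{fwd} is bounded in $L^q$, since $\E\,y^-(t)^2\le Ct$. Minkowski's inequality and an integration by parts give
$$\|u\|_{L^q}\le C+C\frac{\delta^{2\zeta}}\e+C\int_{\delta^2}^\infty s^{\zeta-\alpha-1}ds\le C\delta^{2(\zeta-\alpha)}\le Cm(\delta)^{1-\alpha}.$$
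So $\E\int_0^Tu^q\,dt\le Cm(\delta)^{q-1}$. With \eqref{mass}, this implies \eqref{tail}.

\medskip
Step 4: We prove \eqref{mom}. Write $m=m(\delta)$ and take $\gamma>p-1$. The set $\{0<u\le m\}$ contributes at most $m^pO_\e(0)\le Cm^{p-1}$. By \eqref{tail}, the set $\{2^jm<u\le2^{j+1}m\}$ contributes at most $C(2^jm)^{p-1}2^{-j\gamma}$. Summing over $j\ge0$ gives the upper bound. For the lower bound, \eqref{mass} gives
$$c\le\E\int_0^Tu\,dt\le\frac mM\,O_\e(0)+Mm\,\E|\{t\le T:m/M<u\le Mm\}|+CM^{-\gamma}.$$
For a large fixed $M$, the first and last terms on the right sum to at most $c/2$. The set in the middle term therefore has expected measure at least $c_M/m$, and the lower bound follows.

\medskip
Step 5: We transfer \eqref{tail} to $\mu_0$. For $0<a\le1$ and $r=r(a)$, let
$$D=D(a,\lambda)=\{s\in[0,T]:\mu_0[s-r,s]>\lambda r\}.$$
We claim that
\begin{equation}\label{frost}
\E\,\mu_0(D)\le C\big(m(a)/\lambda\big)^\gamma.
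\end{equation}
Take $\e=r^\alpha$, so that $\delta=a$. By \eqref{low}, $\rho_\e\ge c_2/r$ on $(0,2r]$. Thus \eqref{trans} gives
$$U(t):=c_2\,\mu_0[t-2r,t]/r\le u_\e(t)+x_0(t)/\e.$$
By \eqref{mass}, we may assume $c_2\lambda\ge2m(a)$. Suppose that $s\in D$, that $x_0(s)=0$, and that $G_s(a)$ occurs. For $t\in[s,s+c_1r]$, we then have $U(t)>c_2\lambda$ and, by (c), $x_0(t)/\e\le m(a)$. Hence $u_\e(t)\ge U(t)/2>c_2\lambda/2$. Since $x_0=0$ holds $\mu_0$-a.e., Fubini's theorem yields
$$c_1r\int_D\one_{G_s(a)}\,\mu_0(ds)\le\frac{2r}{c_2}\int_0^{T+1}u_\e\one\{u_\e>c_2\lambda/2\}\,dt.$$
The increasing process $t\mapsto\mu_0(D\cap[0,t])$ is continuous and adapted. By Lemma \ref{scale}(ii), the optional projection of $s\mapsto\one_{G_s(a)}$ is at least $\frac12$. So the expectation of the left side is at least $\frac12c_1r\,\E\mu_0(D)$. Estimate \eqref{tail} on $[0,T+1]$ now proves \eqref{frost}.

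\medskip
Step 6: We prove the lower bound in \eqref{occ}. Every interval $I$ of length $r(a)$ satisfies
\begin{equation}\label{good}
\mu_0\big((I\cap[0,T])\setminus D(a,\lambda)\big)\le\lambda r(a).
\end{equation}
To see this, let $s$ approach the supremum of the set on the left from within that set. Take $\lambda=Mm(a)$ with $M$ large and fixed. By \eqref{mass}, \eqref{frost} and \eqref{good}, we have $c\le Mm(a)r(a)\,\E N_0(a)$. Lemma \ref{spread} and \eqref{rm} then give $O_0(2a)\ge(c_M-a^q)/m(a)$. Thus $O_0(a)\ge c/m(a)$ for small $a$, and by monotonicity for all $a\in(0,1]$.

If $a\ge\delta$, use $O_\e(a)\ge O_0(a)$. If $a<\delta$, use \eqref{mom} with $p=0$. The proof is complete.
\end{proof}

We can now decide when the multiplier is stable. By Fubini's theorem, in case (L) the condition $m(0)<\infty$ always holds for $\alpha<\frac12$. For $\alpha=\frac12$, it means that $\sigma=0$ and $\int z^2\log^+(1/|z|)\nu(dz)<\infty$. For $\alpha>\frac12$, it means that
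\begin{equation}\label{test}
\sigma=0\quad\text{and}\quad\int|z|^{1/\alpha}\nu(dz)<\infty.
\end{equation}
In case (E), $m(0)=\infty$. Let $Z=\{t\in[0,T]:x_0(t)=0\}$ be the limiting active set.

\begin{thm}[Stability test]\label{stab}
The following hold as $\e\downarrow0$.
\begin{itemize}
\item[(i)] If $m(0)<\infty$, then $\E|Z|>0$, and $\mu_0$ has a density $u_0$ on $[0,T]$ almost surely. Moreover, $u_\e\to u_0$ in $L^p([0,T]\times\Omega)$ for $1\le p<\min\{2,1/\alpha\}$.
\item[(ii)] If $m(0)=\infty$, then almost surely $|Z|=0$ and $\mu_0$ is singular on $[0,T]$. No sequence $u_{\e_n}$ with $\e_n\downarrow0$ converges weakly in $L^1([0,T]\times\Omega)$, and \eqref{cp} with $\e=0$ has no solution with an integrable multiplier.
\item[(iii)] Assume (L) and $\alpha>\frac12$. Then $u_\e$ converges in $L^2([0,T]\times\Omega)$ if and only if \eqref{test} holds and $\nu((-\infty,0))=0$.
\end{itemize}
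\end{thm}
\begin{proof}
By \eqref{occ}, $\E|Z|\asymp1/m(0)$.

(i) By \eqref{mom}, $u_\e$ is bounded in $L^p$ for every $p\in(1,2\wedge q)$. By Fatou's lemma, almost surely some sequence $u_{\e_n}$ is bounded in $L^p[0,T]$. So $\mu_0$ has a density $u_0$. Since $x_0=0$ a.e. on $\{u_0>0\}$, \eqref{trans} gives
$$(u_0-u_\e)^+\le|u_0-\rho_\e*u_0|\quad\text{a.e.}$$
By Lemma \ref{ker}, $\rho_\e$ is an approximate identity, so the right side tends to $0$ in $L^1[0,T]$. The total masses also converge. Hence $u_\e\to u_0$ in $L^1[0,T]$ almost surely, and uniform integrability gives the stated convergence.

(ii) The measure $\mu_0$ is carried on $[0,T]$ by the null set $Z$, and it is nonzero with positive probability. Uniqueness in Theorem \ref{lim} therefore excludes an integrable multiplier. By \eqref{mom}, $\E\int_0^Tu_\e\,dt\ge c$, whereas the measure of $\{u_\e>0\}$ tends to $0$. So no sequence $u_{\e_n}$ is uniformly integrable, and none converges weakly in $L^1$.

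(iii) Suppose that $u_\e$ converges in $L^2$. Then \eqref{test} holds by (ii). Since $k$ and $u_0$ lie in $L^2[0,T]$, the function $x_0-y=k*u_0$ is continuous on $[0,T)$. Thus $x_0(t-)+\Delta y(t)\ge0$ for all $0<t<T$. The compensation formula gives $\nu((-\infty,-a))\,O_0(a)=0$ for $0<a\le1$. As $O_0(a)>0$, there are no negative jumps.

Conversely, assume both conditions, and put $X=-\int_0^t\kappa_\e(t-s)d\tilde L(s)$. Then
$$\log\E e^X=\int\!\!\int_0^t\big(e^{-z\kappa_\e(s)}-1+z\kappa_\e(s)\big)ds\,\nu(dz)
\le C\int\!\!\int_0^\infty\Big(\frac z{s^\alpha}\wedge\frac{z^2}{s^{2\alpha}}\Big)ds\,\nu(dz)=C\int z^q\nu(dz).$$
By \eqref{LS}, $u_\e$ is bounded in every $L^p$ with $p<\infty$. Together with (i), this gives convergence in $L^2$.
\end{proof}

Let $\beta=\inf\{s>0:\sup_{a\le1}a^sh(a)<\infty\}$. This is the Blumenthal--Getoor index in case (L). It equals $2$ if $\sigma\ne0$, and also in case (E).

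\begin{thm}[Dimension of the active set]\label{dim}
Almost surely on the event $\{\mu_0[0,T]>0\}$, which contains $\{\inf_{t<T}y(t)<0\}$,
$$\dim_HZ=\min\Big\{1,\ 1-\alpha+\frac1\beta\Big\},\qquad
\dim_PZ=1-\alpha+\limsup_{a\downarrow0}\frac{\log a}{\log r(a)}.$$
\end{thm}
\begin{proof}
Put $a_n=2^{-n}$, $r_n=r(a_n)$ and $g_n=r_nm(a_n)=a_nr_n^{1-\alpha}$. Let $\underline d$ and $\overline d$ be the lower and upper limits of $\log g_n/\log r_n$. Note that $r_{n+1}\asymp r_n$ and $r_n\le2^{-n}$.

Lemma \ref{spread} and \eqref{occ} give $\E N_0(a_n)\le C/g_n$. By the Borel--Cantelli lemma, $N_0(a_n)\le n^2/g_n$ for all large $n$. So the lower and upper box dimensions of $Z$ are at most $\underline d$ and $\overline d$. Hence $\dim_HZ\le\underline d$ and $\dim_PZ\le\overline d$.

Let $D_n=D(a_n,n^{2/\gamma}m(a_n))$. By \eqref{frost}, $\sum_n\mu_0(D_n)<\infty$ almost surely. If $\mu_0[0,T]>0$, then $Z'=Z\setminus\bigcup_{n\ge n_0}D_n$ has positive $\mu_0$-measure for some $n_0$. By \eqref{good},
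$$\mu_0(Z'\cap I)\le n^{2/\gamma}g_n\quad\text{for every interval $I$ of length $r_n$, }n\ge n_0.$$
The mass distribution principle gives $\dim_HZ\ge\underline d$. The same inequality shows that every subset of $Z'$ of positive outer $\mu_0$-measure has upper box dimension at least $\overline d$. Every countable decomposition of $Z'$ contains such a subset. Packing dimension equals modified upper box dimension \cite[Chapter 3]{Fal}, so $\dim_PZ\ge\overline d$.

It remains to identify $\underline d$. Lemma \ref{scale}(i) gives $1/r(a)\ge c\max\{a^{-q},h(a)\}$. The definition of $\Lambda$ gives $1/r(a)\le C_sa^{-s}$ for every $s>\max\{q,\beta\}$. Thus $\limsup_{a\downarrow0}\log r(a)/\log a=\max\{q,\beta\}$, and $\underline d=1-\alpha+\min\{\alpha,1/\beta\}$.
\end{proof}

\begin{remark}
The dimension formulas, and the alternative between absolute continuity and singularity of $\mu_0$, hold for every L\'evy input. Indeed, with probability tending to one as $c_0\to\infty$, no jump of size at least $c_0$ occurs on $[0,T]$. Removing such jumps changes $h$ by a bounded function.
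\end{remark}

\begin{remark}
Suppose that $\theta_1=0<\theta_0$ and that $y$ is a strictly stable process of index $\beta\in(1,2)$ starting at $0$. The active set is then the descending ladder time set, whose dimension is $\PP(y(1)<0)$ \cite[Chapter VIII]{Ber}. This number ranges over $[1-1/\beta,1/\beta]$ as the skewness varies, and equals $\frac12$ in the symmetric case. With any $\theta_1>0$, however small, the dimension is $1-\alpha+1/\beta$ for every skewness. Even its limit as $\alpha\uparrow1$ differs from the classical value, unless there are no negative jumps.
\end{remark}

\section{Applications}

\subsection{A spatial price equilibrium with small congestion}

Consider the model of \cite[Section 5.1]{ZZH} with one supply market and one demand market. Shipping at rate $u$ raises the supply price $P_1$ and lowers the demand price $P_2$:
$$dP_1=b_1u\,dt+s_1u\,(dt)^\alpha+dL_1,\qquad dP_2=-b_2u\,dt-s_2u\,(dt)^\alpha+dL_2.$$
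Here $b_i,s_i\ge0$ and $s_1+s_2>0$, and $L_1,L_2$ are independent L\'evy processes with bounded jumps. Let the unit transportation cost be $\bar c+\e u$. The equilibrium conditions say that $x=P_1+\bar c-P_2$ solves \eqref{cp}, with $\theta_0=b_1+b_2$, $\theta_1=s_1+s_2$ and $L=L_1-L_2$.

\begin{cor}\label{trade}
Let Assumption \ref{ass}(L) hold, and suppose that $h(a)\asymp a^{-\beta}$ on $(0,1]$. For $0<\e\le1$, the expected volume of trade is of order one, while its expected duration satisfies
$$\E|\{t\le T:u_\e(t)>0\}|\asymp
\begin{cases}
1,&\alpha\beta<1,\\
\big(\log(e/\e)\big)^{-\alpha},&\alpha\beta=1,\\
\e^{\,1-1/(\alpha\beta)},&\alpha\beta>1.
\end{cases}$$
With a constant transportation cost, an integrable equilibrium rate of shipment exists if and only if $\alpha\beta<1$.
\end{cor}
\begin{proof}
In the three cases, $m(a)$ is of order $1$, $(\log(e/a))^\alpha$ and $a^{1-\alpha\beta}$, respectively. Solve $\delta/m(\delta)=\e$, and apply \eqref{mom} with $p=0,1$ and Theorem \ref{stab}.
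\end{proof}

The hypothesis on $h$ covers truncated $\beta$-stable noise of any skewness and, with $\beta=2$, every noise with a Brownian part.

\begin{remark}\label{rms}
Let $\alpha>\frac12$. The stochastic integral in \eqref{LS} plays the role of the surface slope in \cite{Per}. For fixed $t>0$, its variance is of order $\e^{1/\alpha-2}$ for every nondeterministic $L$. A root mean square law would therefore predict the duration $\e^{1-1/(2\alpha)}$ for every such noise. Corollary \ref{trade} shows that this fails whenever $\beta<2$.
\end{remark}

\subsection{A nonlinear multi-agent system}

Let $\alpha>\frac12$. Suppose that each of $d$ agents takes the current state $x\in\R^d$ as given and chooses $u^i\ge0$ to minimize $x^iu^i+\frac\e2(u^i)^2$. We consider the resulting case of \eqref{gen}, with $K=\R_+^d$ and a deterministic $x(0)\in K$:
\begin{equation}\label{multi}
\begin{cases}
dx=\big(b(t,x)+\theta_0u\big)dt+\big(\sigma_1(t,x)+\theta_1u\big)(dt)^\alpha+\sigma(t,x)dB+\int G(t,x(t-),z)\tilde N(dt,dz),\\
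\R_+^d\ni u\ \bot\ x+\e u\in\R_+^d.
\end{cases}
\end{equation}
For $\e=0$, each $u^idt$ is replaced by a measure $\mu_0^i$, as in $\CP(0)$.

\begin{thm}
Let $b,\sigma_1,\sigma$, and $G$ as a map into $L^2(\nu;\R^d)$, be measurable, bounded, and Lipschitz in $x$ uniformly in $t$. Suppose that the length of each row of $\sigma$ is bounded away from zero. Then \eqref{multi} has a unique adapted solution for every $\e\ge0$, and $x_\e\to x_0$ in $L^2([0,T]\times\Omega)$. For each $i$, all small $\e>0$ and all $a\in(0,1]$,
$$\E|\{t\le T:u_\e^i>0\}|\asymp\e^{1-1/(2\alpha)},\qquad\E|\{t\le T:x_0^i\le a\}|\asymp a^{2\alpha-1}.$$
Almost surely, $\mu_0^i$ is singular, and if $\mu_0^i[0,T]>0$, then $\{t\le T:x_0^i(t)=0\}$ has Hausdorff and packing dimension $\frac32-\alpha$.
\end{thm}
\begin{proof}
Let $\Gamma_\e$ be the solution map $y\mapsto x_\e$ of Section 3, applied to each coordinate. Let $\mathcal Y(x)$ be the initial value plus the integrals of the terms in \eqref{multi} that do not contain $u$. The system is equivalent to $y=\mathcal Y(\Gamma_\e y)$ and $x=\Gamma_\e y$. Since $\alpha>\frac12$, the Doob and Cauchy--Schwarz inequalities give
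$$\E\|\mathcal Y(x)-\mathcal Y(x')\|_t^2\le C\,\E\int_0^t|x-x'|^2ds.$$
The maps $\Gamma_\e$ are Lipschitz for each $\|\cdot\|_t$, uniformly in $\e\ge0$. Picard iteration therefore yields a unique solution $y_\e$. By Gronwall's inequality and Theorem \ref{lim},
$$\E\|y_\e-y_0\|_T^2\le C\,\E\int_0^T|\Gamma_\e y_0-\Gamma_0y_0|^2ds\longrightarrow0.$$
Hence $x_\e\to x_0$ in $L^2$.

The fractional integral of a bounded function is $\alpha$-H\"older. So every coordinate $y_\e^i$ satisfies (E), with $C_0$ independent of $\e$. To check that $\iota>0$, use Girsanov's theorem to give $B$ the bounded drift $-M\sigma^i(t,x_0(t))^{\top}$, where $\sigma^i$ is the $i$th row of $\sigma$. The jump integral remains a martingale, so the new mean of $y_0^i(T/2)$ is at most $C-cM$. Taking $M$ large shows that $\PP(y_0^i(T/2)<0)>0$. By right continuity, $\iota>0$ for $y_0^i$. By convergence, $\iota$ is bounded below for $y_\e^i$ when $\e$ is small. Theorems \ref{main}--\ref{dim} now apply with $m(a)\asymp a^{1-2\alpha}$ and $r(a)\asymp a^2$.
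\end{proof}

\section{Conclusion}

When strong monotonicity is removed from \eqref{cp}, the state remains stable, but the multiplier need not. For additive L\'evy noise, the single function $m$ in \eqref{hm} determines the duration of the active phase, the height of the multiplier, the existence of a limiting rate, and the dimensions of the limiting active set. With a nondegenerate Brownian part and $\alpha>\frac12$, the same description holds for state dependent coefficients.

Our proofs rely on the order structure of the orthant and on the absence of $u$ from the noise coefficients. General cones, and state dependent systems driven by jumps alone, remain open.

\begin{thebibliography}{99}
\bibitem{AGKW} M. Aizenman, F. Germinet, A. Klein, S. Warzel, On Bernoulli decompositions for random variables, concentration bounds, and spectral localization, Probab. Theory Related Fields 143 (2009), 219--238.
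\bibitem{BLS} C. Bender, A. Lindner, M. Schicks, Finite variation of fractional L\'evy processes, J. Theoret. Probab. 25 (2012), 594--612.
\bibitem{BCSW} L. Benigni, C. Cosco, A. Shapira, K.J. Wiese, Hausdorff dimension of the record set of a fractional Brownian motion, Electron. Commun. Probab. 23 (2018), no. 22.
\bibitem{Ber} J. Bertoin, L\'evy Processes, Cambridge University Press, 1996.
\bibitem{Fal} K. Falconer, Fractal Geometry: Mathematical Foundations and Applications, 2nd ed., Wiley, 2003.
\bibitem{Lan} N.S. Landkof, Foundations of Modern Potential Theory, Springer, 1972.
\bibitem{LP} G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2018.
\bibitem{PS} J.-S. Pang, D.E. Stewart, Differential variational inequalities, Math. Program. 113 (2008), 345--424.
\bibitem{Per} B.N.J. Persson, Theory of rubber friction and contact mechanics, J. Chem. Phys. 115 (2001), 3840--3861.
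\bibitem{Pru} W.E. Pruitt, The growth of random walks and L\'evy processes, Ann. Probab. 9 (1981), 948--956.
\bibitem{SSV} R.L. Schilling, R. Song, Z. Vondra\v{c}ek, Bernstein Functions: Theory and Applications, 2nd ed., De Gruyter, 2012.
\bibitem{WC} M. Wang, P. Chakraborty, Volterra-Skorokhod reflection and fluid limits of loss queues, arXiv:2610.22607.
\bibitem{ZZH} Y. Zeng, Y.-J. Zhang, N.-J. Huang, Stability for a stochastic fractional differential variational inequality with L\'evy jump, arXiv:2411.07557.
\bibitem{ZCHL} Y.-J. Zhang, T. Chen, N.-J. Huang, X.-S. Li, Stochastic differential variational inequalities with applications, arXiv:2212.08366.
\end{thebibliography}

\end{document}
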